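# Query Complexity of Formula Learning: Hardness of Read-Twice Boolean Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean formulas in which each variable occurs once can be learned in polynomial time from membership and equivalence queries, while formulas in which each variable occurs three times are cryptographically hard to learn. This paper studies the case between these two results of the early 1990s. We prove, with no complexity assumption, that properly learning read-twice formulas over $\{\wedge,\vee,\neg\}$ requires $2^{\Omega(n/\log n)}$ queries, already at depth three. More generally, a learner whose hypotheses have $s$-bit descriptions needs $2^{\Omega(n^2/s)}$ queries, and this exponent is optimal up to a logarithmic factor. In the PAC model with membership queries, we show that proper learning is NP-hard. If XOR gates are allowed, we show that read-twice formulas are as hard to learn as arbitrary formulas, whatever hypotheses are used. Learning over $\{\wedge,\vee,\neg\}$ with unrestricted hypotheses remains open.

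## 1 Introduction

A formula is *read-$k$* if every variable occurs in it at most $k$ times. This restriction does not help a learner who sees only random examples, because the example distribution can force distinct variables to be equal (Kearns et al., 1987). Membership queries let the learner vary those variables separately. With such queries, read-once formulas are properly learnable in polynomial time (Angluin et al., 1993), and so are read-twice DNF formulas (Pillaipakkamnatt and Raghavan, 1995).

Three occurrences remove this advantage. Two of them can check that all copies of a variable agree, which leaves the third for an arbitrary computation (Angluin and Kharitonov, 1995). With only two occurrences, this check leaves nothing to compute with. To our knowledge, the learnability of general read-twice formulas has remained undecided since these results.

We show that two occurrences suffice to defeat proper learning. Suppose that a set of literals has exactly one true member on the inputs of interest. Then the positive occurrences of their copies can be taken out of the consistency check and joined into a new clause. The formula is unchanged on those inputs, so queries there cannot detect the clause, yet it rejects inputs elsewhere. We use such hidden clauses to test random coordinates of a large table. The resulting formula imitates a function too complex for any hypothesis to represent.

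**Contributions.**

- Exact learning of depth-three read-twice formulas with at most $2^s$ possible hypotheses requires $2^{\Omega(n^2/s)}$ queries (Theorem 4.3). Proper learning therefore requires $2^{\Omega(n/\log n)}$ queries (Corollary 4.4). By the positive results above, neither the number of occurrences nor the depth can be lowered.
- Unless $\mathrm{RP}=\mathrm{NP}$, read-twice formulas are not properly PAC learnable in polynomial time with membership queries (Theorem 4.6).
- Over $\{\wedge,\vee,\neg,\oplus\}$, any polynomial-time learner for read-twice formulas yields one for all Boolean formulas (Theorem 4.7).

**Restricted versus unrestricted hypotheses.** The first two results settle proper learning in both standard query models. The third allows all hypotheses, but its targets use XOR gates. We do not decide whether read-twice formulas over $\{\wedge,\vee,\neg\}$ can be learned in polynomial time with arbitrary polynomial-size hypotheses.

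## 2 Related Work

**Algorithms for few occurrences.** Angluin et al. (1993) learn read-once formulas over $\{\wedge,\vee,\neg\}$. Bshouty et al. (1995) extend this to arbitrary gates of constant fan-in, including XOR. Hancock (1991) and Aizenstein and Pitt (1991) learn read-twice DNF, and Pillaipakkamnatt and Raghavan (1995) give a proper algorithm.

**Hardness for three occurrences.** Read-thrice DNF is not properly learnable in polynomial time unless $\mathrm{NP}=\mathrm{coNP}$ (Aizenstein et al., 1992), or even unless $\mathrm{P}=\mathrm{NP}$ (Pillaipakkamnatt and Raghavan, 1996). Angluin and Kharitonov (1995) prove cryptographic hardness for general read-thrice formulas. These are the closest earlier lower bounds that we know. All use a third occurrence and an unproved assumption.

**Certificates and hypothesis size.** Hegedüs (1995) and Hellerstein et al. (1996) characterize polynomial query complexity by the existence of small certificates that a function lies outside the class. Our adversary is the one behind their lower bounds, and our contribution is a function that has no small certificate. The nearly matching upper bound uses the sampled halving algorithm of Bshouty et al. (1996).

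**Standard devices.** Replacing a variable by copies goes back to Kearns et al. (1987), and checking the copies inside the formula to Angluin and Kharitonov (1995). Comparing codewords at random coordinates is the usual fingerprinting test for equality. The passage from a hard consistency problem to hardness of proper PAC learning is due to Pitt and Valiant (1988). We also use the fact that minterms and maxterms of a read-once formula meet exactly once (Gurvich, 1977; Karchmer et al., 1993).

## 3 Preliminaries

### 3.1 Learning setup

The target is an unknown function $f:\{0,1\}^n\to\{0,1\}$ from a known class. A *membership query* at $x$ returns $f(x)$.

In the *exact model*, the learner may also ask *equivalence queries* from a hypothesis class $\mathcal H$. Given $h\in\mathcal H$, the teacher answers "yes" if $h=f$, and otherwise returns a point where they differ. The learner succeeds when it receives "yes". It *learns with $q$ queries* if, for every target and every teacher, it succeeds within $q$ queries with probability at least $1/2$. Its computation is unrestricted unless stated otherwise.

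In the *PAC model with membership queries*, the learner receives labeled examples from an arbitrary distribution in place of equivalence queries. With probability at least $2/3$ it must output a circuit of error at most $\epsilon$. Polynomial time means polynomial in $n$, the target size and $1/\epsilon$.

A learner for read-twice formulas is *proper* if its hypotheses are read-twice formulas.

### 3.2 Formulas, occurrences, and depth

Except in Section 4.5, target formulas use the gates $\wedge,\vee,\neg$. We push negations to the leaves and eliminate constants, which adds no occurrences. Depth is measured with unbounded fan-in.

A read-$k$ formula has at most $kn$ leaves. Hence there are at most $2^{O(kn\log n)}$ read-$k$ functions on $n$ variables, even if all binary gates are allowed.

### 3.3 Results used from the literature

**Fact 3.1** (Gallager, 1963). There is $\delta\in(0,1)$ such that, for every sufficiently large multiple $r$ of $6$, some binary linear code of length $r$ has minimum distance at least $\delta r$ and is defined by $r/2$ parity checks of at most six coordinates each. In particular, it has at least $2^{r/2}$ codewords.

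**Fact 3.2** (Schaefer, 1978; Garey and Johnson, 1979, problem LO4). Given a family $\mathcal T$ of three-element subsets of $[m]$, it is NP-complete to decide whether some $I\subseteq[m]$ satisfies $|I\cap T|=1$ for all $T\in\mathcal T$.

**Fact 3.3** (Angluin and Kharitonov, 1995). If inverting RSA, recognizing quadratic residues, or factoring Blum integers is intractable, then Boolean formulas are not PAC learnable in polynomial time with membership queries.

**Fact 3.4** (Angluin, 1988). A polynomial-time exact learner with efficiently evaluable hypotheses yields a polynomial-time PAC learner with membership queries.

## 4 Main Theoretical Results

All three lower bounds answer the learner's queries using a function $g$ that does not depend on the hidden part of the target. We first state this principle and then build the targets.

### 4.1 An imitation lemma

A random function $F$ *imitates* a fixed function $g$ with error $\eta$ if
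$$\Pr[F(x)\ne g(x)]\le\eta\qquad\text{for every }x.$$

**Lemma 4.1 (Imitation).** Suppose that $F$ imitates $g$ with error $\eta$.

(a) Consider an algorithm that sees at most $q$ labels, through membership queries or examples from a fixed distribution. Its output distributions on targets $F$ and $g$ have total variation distance at most $q\eta$.

(b) If $g\notin\mathcal H$, then exactly learning the support of $F$ with hypotheses from $\mathcal H$ requires at least $1/(2\eta)$ queries.

*Proof.* (a) Fix the algorithm's coins and the unlabeled examples. The run on $g$ inspects at most $q$ points, which do not depend on $F$. With probability at least $1-q\eta$, $F$ agrees with $g$ on all of them, and then the two runs coincide.

(b) For each $h\in\mathcal H$, fix a point $x_h$ with $h(x_h)\ne g(x_h)$. Use a teacher who answers the query $h$ with $x_h$ whenever this is a valid counterexample. For fixed coins, the first $q$ queries of the run on $g$ involve at most $q$ points and never receive "yes". If $F$ agrees with $g$ on those points, the run on $F$ is identical. The success probability, averaged over $F$, is therefore at most $q\eta$. ∎

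### 4.2 Hiding clauses in a read-twice formula

Let $\Gamma$ be any CNF formula in variables $z_1,\dots,z_m$. We add further variables, called *copies*. Each copy $v$ is associated with a literal $\lambda_v$ over $z$. There are two kinds:

- one copy $y_e$ for every occurrence $e$ of a literal in $\Gamma$, associated with that literal;
- a set of *spare copies*, whose literals we may choose freely.

Let $\mathcal C$ be a family of pairwise disjoint, nonempty sets of spare copies. Let $U$ be the set of spare copies that belong to no member of $\mathcal C$.

For $i\in[m]$ and $\beta\in\{0,1\}$, let $K_{i,\beta}$ be the conjunction of the following literals:

- the literal expressing $z_i=\beta$;
- $\neg v$, for every copy $v$ whose literal is made false by $z_i=\beta$;
- $v$, for every $v\in U$ whose literal is made true by $z_i=\beta$.

Define
$$
F_{\mathcal C}\;=\;\bigwedge_{i=1}^m\big(K_{i,0}\vee K_{i,1}\big)\;\wedge\bigwedge_{D\text{ clause of }\Gamma}\ \bigvee_{e\in D}y_e\;\wedge\;\bigwedge_{C\in\mathcal C}\ \bigvee_{v\in C}v,
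\qquad G=F_{\emptyset}.
\tag{1}
$$
The formulas $G$ and $F_{\mathcal C}$ have the same variables. For $C\in\mathcal C$, write $\#_C(z)=\sum_{v\in C}\lambda_v(z)$.

**Lemma 4.2 (Hidden clauses).** $F_{\mathcal C}$ is a read-twice formula of depth at most three, and the following hold.

(a) If $z$ violates $\Gamma$, or $\#_C(z)=0$ for some $C\in\mathcal C$, then $F_{\mathcal C}=0$ for all values of the copies.

(b) If $\#_C(z)=1$ for every $C\in\mathcal C$, then $F_{\mathcal C}=G$ for all values of the copies.

(c) If $z$ satisfies $\Gamma$ and every copy equals its literal, then $G=1$.

*Proof.* Each $z_i$ occurs once in $K_{i,0}$ and once in $K_{i,1}$. Each copy occurs negatively in exactly one term $K_{i,\beta}$. It also occurs positively exactly once: in $K_{i,1-\beta}$ if it belongs to $U$, and in its clause otherwise. So the formula is read-twice.

The first conjunction in (1) holds exactly when
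$$v\le\lambda_v(z)\ \text{ for every copy }v,\qquad\text{with equality for }v\in U.\tag{2}$$
This gives (a) and (c).

For (b), suppose that $\#_C(z)=1$. The inequalities in (2) allow only one member of $C$ to be true, and the clause $\bigvee_{v\in C}v$ forces that member to be true. Together they say that $v=\lambda_v(z)$ for all $v\in C$. These are exactly the constraints that $G$ places on $C$. All other constraints in the two formulas are the same. ∎

### 4.3 An unconditional query lower bound

**Theorem 4.3 (Queries versus hypothesis size).** There is a constant $c_0>0$ such that the following holds for all sufficiently large $n$ and all $s\ge n$. Let $\mathcal H$ be any set of at most $2^s$ Boolean functions on $n$ variables. Exactly learning read-twice formulas of depth three, with membership queries and equivalence queries from $\mathcal H$, requires at least
$$\tfrac14\cdot 2^{c_0n^2/s}$$
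queries.

*Proof.* Take a code $\mathcal K\subseteq\{0,1\}^r$ from Fact 3.1 and an integer $t$ with $1\le t\le r$. Both $r$ and $t$ are chosen in Step 4. Put $N=\lceil r/t\rceil$, so that $Nt\le 2r$.

*Step 1: the base formula.* Let $z=(a,b,c)$, where $a\in\{0,1\}^N$, $b=(b_0,\dots,b_N)\in\{0,1\}^{N+1}$ and $c\in\{0,1\}^r$. Let $\Gamma$ express the parity checks of $\mathcal K$ on $c$, together with the integer equations
$$b_0=0,\qquad b_N=1,\qquad b_u=b_{u-1}+a_u\quad(u\in[N]).$$
There are $O(r)$ constraints on at most six variables each, so $\Gamma$ has $O(r)$ literal occurrences. In a solution, exactly one $a_u$ equals $1$, and this determines $b$. The solutions thus correspond bijectively to the pairs $(u,c)\in[N]\times\mathcal K$.

Take $t$ spare copies of each $a_u$, one spare copy of each $c_j$, and one spare copy of each $\neg c_j$. The formula $G$ then has at most $Ar$ variables, where $A\ge1$ is an absolute constant independent of $t$.

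*Step 2: many functions.* For a table $w=(w^1,\dots,w^N)\in\mathcal K^N$, let $g_w$ accept an input exactly when $G=1$ and the corresponding pair $(u,c)$ satisfies $c=w^u$. By Lemma 4.2(c), different tables give different functions. The number of these functions is therefore at least
$$2^{rN/2}\ge 2^{r^2/(2t)}.\tag{3}$$

*Step 3: each $g_w$ can be imitated.* Choose distinct coordinates $j_1,\dots,j_t\in[r]$ uniformly at random. For $k\in[t]$, define
$$
\begin{aligned}
C_k^0&=\{\text{the spare copy of }c_{j_k}\}\cup\{\text{the $k$-th spare copy of }a_u:\ w^u_{j_k}=0\},\\
C_k^1&=\{\text{the spare copy of }\neg c_{j_k}\}\cup\{\text{the $k$-th spare copy of }a_u:\ w^u_{j_k}=1\}.
\end{aligned}
$$
These $2t$ sets are nonempty and pairwise disjoint. Let $\mathcal C$ be the family they form. At the solution $z$ corresponding to $(u,c)$,
$$\#_{C_k^0}(z)=1+c_{j_k}-w^u_{j_k},\qquad \#_{C_k^1}(z)=1-c_{j_k}+w^u_{j_k}.\tag{4}$$
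Both counts equal $1$ if $c_{j_k}=w^u_{j_k}$. Otherwise one of them is $0$.

Fix any input, with arbitrary values of the copies. There are three cases.

- If $z$ violates $\Gamma$, then $F_{\mathcal C}=0=g_w$.
- If $z$ corresponds to $(u,w^u)$, then Lemma 4.2(b) gives $F_{\mathcal C}=G=g_w$.
- If $z$ corresponds to $(u,c)$ with $c\ne w^u$, then $g_w=0$. The codewords $c$ and $w^u$ differ in at least $\delta r$ coordinates. By Lemma 4.2(a), $F_{\mathcal C}=0$ unless every $j_k$ misses these coordinates, which has probability at most $(1-\delta)^t\le 2^{-\delta t}$.

Hence $F_{\mathcal C}$ imitates $g_w$ with error $2^{-\delta t}$.

*Step 4: parameters.* Let $r$ be the largest multiple of $6$ with $Ar\le n$, and pad with irrelevant variables. For large $n$ we have $n/(2A)\le r\le n\le s$. Set
$$t=\lfloor r^2/(4s)\rfloor\le r,\qquad c_0=\delta/(16A^2).$$
Then $c_0n^2/s\le\delta r^2/(4s)$. If $t=0$, the claimed bound is below $1$ and there is nothing to prove.

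Otherwise, (3) provides at least $2^{2s}$ functions $g_w$, so one of them lies outside $\mathcal H$. By Step 3 and Lemma 4.1(b), the number of queries is at least
$$\tfrac12\,2^{\delta t}\ \ge\ \tfrac14\,2^{\delta r^2/(4s)}\ \ge\ \tfrac14\,2^{c_0n^2/s}.\qquad∎$$

**Corollary 4.4 (Proper learning).** Proper exact learning of read-twice formulas requires $2^{\Omega(n/\log n)}$ queries. If the hypotheses may be read-$k$ formulas with arbitrary binary gates, then $2^{\Omega(n/(k\log n))}$ queries are required. In particular, polynomially many queries suffice only if $k=\Omega(n/\log^2n)$.

*Proof.* Apply Theorem 4.3 with $s=O(kn\log n)$. ∎

The trade-off is close to optimal. The next statement follows by the method of Bshouty et al. (1996), and we prove it in Appendix A.2.

**Proposition 4.5 (Upper bound).** For every odd $k$, read-twice formulas can be learned with $O(2^{2n/k}\,n\log n)$ equivalence queries whose hypotheses are majorities of $k$ read-twice formulas.

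**Interpretation.** These majorities have descriptions of $O(kn\log n)$ bits, so the exponent $n^2/s$ is tight up to a factor $O(\log n)$. With polynomially many queries, the necessary description length lies between $\Omega(n^2/\log n)$ and $O(n^2)$. Every target has a description of $O(n\log n)$ bits, so the learner must use hypotheses almost quadratically larger than the formula it seeks.

### 4.4 From query complexity to computational complexity

In the PAC model, polynomially many examples suffice for proper learning, because the class has $2^{O(n\log n)}$ members. Any obstacle there must be computational. A single hidden clause provides one.

**Theorem 4.6 (Proper PAC learning).** Suppose that depth-three read-twice formulas are PAC learnable in polynomial time with membership queries, using read-twice formulas of any depth as hypotheses. Then $\mathrm{RP}=\mathrm{NP}$.

*Proof.* We reduce from the problem in Fact 3.2.

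*Preprocessing.* Attach to each element a private $3\times3$ grid, with that element in one corner and eight new elements elsewhere. Add the rows and columns of the grid as triples. The solutions within a grid are the permutation matrices, which can include or avoid the corner. So solvability is unchanged.

Call the new instance $\mathcal T$, on the ground set $[m]$. Each element lies in a row and a column that meet only in that element, and every grid has three disjoint rows. This gives the following property.

> $(*)$ For all distinct $i,k\in[m]$, some triple contains $k$ but not $i$, and some triple contains neither.

*The function.* Let $\Gamma$ contain the clause $\bigvee_{i\in R}\neg z_i$ for every four-element set $R$. Let it also contain the clause
$$\bigvee_{i\in R}\neg z_i\ \vee\ \bigvee_{i\notin R}z_i$$
for every $R\notin\mathcal T$ with $1\le|R|\le3$. Then $\Gamma$ has polynomial size. Its solutions are the zero vector and the indicator vectors $\mathbf 1_T$ for $T\in\mathcal T$.

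Take one spare copy $p_i$ of each $z_i$, and set
$$g=G\wedge[z\neq0].$$
This function can be evaluated in polynomial time from $\mathcal T$ alone.

Suppose that $\mathcal T$ has a solution $I$, and put $C=\{p_i:i\in I\}$. Then $\#_C(0)=0$, and $\#_C(\mathbf 1_T)=1$ for all $T\in\mathcal T$. Lemma 4.2 gives $g=F_{\{C\}}$ on every input, so $g$ is a valid target.

Conversely, Lemma A.1 constructs in polynomial time a set $S$ of inputs such that, if any read-twice formula agrees with $g$ on $S$, then $\mathcal T$ has a solution.

*The reduction.* Run the learner for its allotted time, with the uniform distribution on $S$ and $\epsilon=1/(2|S|)$. Supply all labels from $g$. Accept if the output is a read-twice formula that agrees with $g$ on $S$. A solvable instance is accepted with probability at least $2/3$, and an unsolvable instance is never accepted. ∎

### 4.5 XOR gates: hardness for all hypotheses

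With XOR gates, a chain of equalities ties many variables together while reading its first variable only once. We hide many such chains among variables that the examples cannot distinguish.

**Theorem 4.7 (Full binary basis).** If read-twice formulas over $\{\wedge,\vee,\neg,\oplus\}$ are PAC learnable in polynomial time with membership queries, then so are all Boolean formulas. Hence, under any assumption in Fact 3.3, they are not learnable in polynomial time in either model of Section 3.1, with any efficiently evaluable hypotheses.

*Proof.* Let $\varphi(z_1,\dots,z_m)$ be an unknown formula with at most $\ell$ leaves. For a parameter $t$, introduce disjoint blocks $B_1,\dots,B_m$ of $\ell t$ variables each. Let $E(z)$ be the input that gives every variable of $B_i$ the value $z_i$. Define
$$g(x)=\begin{cases}\varphi(z)&\text{if }x=E(z),\\0&\text{if some block of $x$ is not constant.}\end{cases}$$
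A membership query to $g$ costs at most one membership query to $\varphi$.

Arrange each block $B_i$ uniformly at random in an $\ell\times t$ array $(x_{i,j,k})_{j\le\ell,\,k\le t}$. Obtain $\varphi'$ from $\varphi$ by replacing the $j$-th occurrence of $z_i$ with $x_{i,j,1}$. Set
$$F=\varphi'\ \wedge\ \bigwedge_{i,j}\ \bigwedge_{k<t}\neg\big(x_{i,j,k}\oplus x_{i,j,k+1}\big).$$
The first variable of a row occurs at most once in $\varphi'$ and at most once in the chain for that row. Every other variable occurs at most twice, both times in its chain. So $F$ is read-twice. It also satisfies $F(E(z))=\varphi(z)$.

Now fix an input $x$ on which some block is not constant. If $F(x)=1$, every row of that block is constant. The block must then have weight $dt$ for an integer $d$ with $0<d<\ell$. In that case, the probability that all its rows are constant is
$$\binom{\ell}{d}\Big/\binom{\ell t}{dt}\ \le\ \binom{\ell}{d}^{1-t}\ \le\ 2^{1-t}.$$
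The first inequality holds because choosing $d$ cells in each column gives $\binom{\ell}{d}^t$ different sets of $dt$ cells. So $F$ imitates $g$ with error $2^{1-t}$.

Run the assumed learner on the examples $(E(z),\varphi(z))$, answering its queries with $g$. It sees at most $q=\mathrm{poly}(m\ell t/\epsilon)$ labels. Choose $t=O(\log(2m\ell/\epsilon))$ so that $q\,2^{1-t}\le1/6$.

By Lemma 4.1(a), with probability at least $1/2$ the learner returns a hypothesis $h$ such that $h\circ E$ has error at most $\epsilon$ for $\varphi$. Repetition at accuracy $\epsilon/2$ and validation on fresh examples raise the success probability to $2/3$. The last assertion follows from Facts 3.3 and 3.4. ∎

**Limitations.** The targets in Sections 4.3 and 4.4 cannot give hardness for unrestricted hypotheses. Each has the form $G\wedge[z\in V]$, where $V$ is the real affine space defined by the equations $\#_C(z)=1$. A learner that knows $G$ can replace $V$ by the affine hull of the $z$-parts of its counterexamples. It then succeeds after at most $m+1$ counterexamples, where $m$ is the length of $z$.

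## 5 Conclusion

The boundary for proper learning of formulas with queries lies between one and two occurrences per variable. For read-twice formulas, it lies between depth two and depth three. Beyond these boundaries, exact learning needs $2^{\Omega(n/\log n)}$ queries and PAC learning is NP-hard. Over the full binary basis, and under standard cryptographic assumptions, the boundary between one and two occurrences holds for unrestricted hypotheses too.

The remaining question concerns unrestricted hypotheses over $\{\wedge,\vee,\neg\}$. By Theorem 4.3, a polynomial-time exact learner for that problem would need hypotheses of $\Omega(n^2/\log n)$ bits.

## A Additional Proof Details

### A.1 The test set for Theorem 4.6

**Lemma A.1.** Let $\mathcal T$, $\Gamma$ and $g$ be as in the proof of Theorem 4.6. One can construct in polynomial time a set $S$ of inputs such that, if a read-twice formula agrees with $g$ on $S$, then $\mathcal T$ has a solution.

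*Proof.*

*Step 1: test points.* Every clause of $\Gamma$ contains a negative literal. Fix one such occurrence in each clause and call it the *default*.

A *selection* for a solution $z$ of $\Gamma$ is a set $\sigma$ consisting of one true occurrence from each clause. Let $x(z,\sigma)$ be the input with this $z$, with $p=z$, and with $y_e=1$ exactly for $e\in\sigma$. We use three kinds of points.

- Let $x_0=x(0,\sigma_0)$, where $\sigma_0$ consists of all defaults. Then $g(x_0)=0$.
- For $T\in\mathcal T$, fix a selection $\sigma_T$ for $\mathbf 1_T$ that uses the default in every clause where the default is true. Let $x_T=x(\mathbf 1_T,\sigma_T)$. Then $g(x_T)=1$.
- Let $e$ be a non-default occurrence, and let $d$ be the default of its clause. They involve different variables and $d$ is negative. So $(*)$ gives a triple $T(e)$ at whose indicator vector both are true. Obtain $x_e$ from $x_{T(e)}$ by selecting $e$ in place of $d$. Then $g(x_e)=1$.

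Let $S$ consist of these points and their Hamming neighbors.

At a point $x(z,\sigma)$ of the second or third kind, call the following literals *critical*:

- the true literal on each $z_i$ and each $p_i$;
- $y_e$, for each $e\in\sigma$;
- $\neg y_e$, for each occurrence $e$ that is false at $z$.

Every critical literal is true at that point. By (1) and (2), flipping its variable changes $g$ to $0$.

Every literal on the variables $z,p,y$ is critical at some test point. Indeed, by $(*)$ each element belongs to some triple and is missing from another. This handles both literals on $z_i$ and on $p_i$, every $\neg y_e$, and $y_d$ for each default $d$. For non-default $e$, the literal $y_e$ is critical at $x_e$.

*Step 2: proofs and refutations.* Let $\Phi$ be a read-twice formula that agrees with $g$ on $S$. A *proof* is a set of leaves reached from the root by following all children of each $\wedge$ gate and one child of each $\vee$ gate. A *refutation* is defined with the two gate types exchanged. Induction on $\Phi$ gives three facts:

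- $\Phi(x)=1$ exactly when some proof has all its leaves true at $x$.
- $\Phi(x)=0$ exactly when some refutation has all its leaves false at $x$.
- Every proof meets every refutation in exactly one leaf. This holds because, at each gate they both reach, they follow exactly one common child.

Suppose that a literal is critical at $x$. Then every proof true at $x$ contains a leaf labeled by that literal. Otherwise the proof would remain true after the variable is flipped, although $\Phi=g=0$ at that neighbor.

Every literal therefore labels some leaf of $\Phi$. Since $\Phi$ is read-twice, every literal labels exactly one leaf, and we may identify leaves with literals.

Fix a refutation $Q$ that is false at $x_0$. At each positive test point $x_T$ or $x_e$, a true proof meets $Q$ exactly once and contains all critical literals. So at each such point,
$$Q\text{ contains at least one true literal and at most one critical literal.}\tag{5}$$

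*Step 3: extracting a solution.* The members of $Q$ are false at $x_0$. Each therefore has one of the forms
$$z_i,\qquad p_i,\qquad \neg y_d\ \ (d\text{ a default}),\qquad y_e\ \ (e\text{ not a default}).$$
Any literal of these forms that is true at $x_T$ is critical there. For $\neg y_d$, this holds because $\sigma_T$ omits a default only when that default is false. For the other forms it is immediate. By (5), exactly one member of $Q$ is true at $x_T$. Call it $\mu_T$.

Next, $Q$ contains no literal $y_e$ with $e$ non-default. To see this, put $T=T(e)$ and let $d$ be the default in the clause of $e$. The literals $y_d$ and $\neg y_e$ are not in $Q$, while $\neg y_d$ and $y_e$ are false at $x_T$. Hence $\mu_T$ involves neither $y_d$ nor $y_e$, and it is still critical at $x_e$. The literal $y_e$ is also critical at $x_e$, so (5) gives $y_e\notin Q$.

Give each member of $Q$ an index. The literals $z_i$ and $p_i$ have index $i$, and so does $\neg y_d$ when $d$ is an occurrence of $\neg z_i$. A member of index $i$ is true at $x_T$ exactly when $i\in T$.

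Let $I$ be the set of indices of members of $Q$. Since exactly one member of $Q$ is true at each $x_T$, we have $|I\cap T|=1$ for every $T\in\mathcal T$. ∎

### A.2 Proof of Proposition 4.5

Let $\mathcal V$ be the set of read-twice functions consistent with the counterexamples so far, and put $\gamma=2^{-2n/k}/8$. Call a point *settled* if at least a $1-\gamma$ fraction of $\mathcal V$ gives it the same label.

Let $h$ be the majority of $k$ independent uniform members of $\mathcal V$. At a fixed settled point, $h$ disagrees with the common label with probability at most $2^k\gamma^{k/2}<2^{-n}$. By a union bound, some such $h$ has the common label at every settled point. Ask this $h$ as an equivalence query.

At any counterexample, less than a $1-\gamma$ fraction of $\mathcal V$ has the correct label, since otherwise $h$ would have that label too. So each counterexample multiplies $|\mathcal V|$ by at most $1-\gamma$. Initially $\ln|\mathcal V|=O(n\log n)$, and the target is never removed. The learner therefore succeeds after $O(\gamma^{-1}n\log n)$ queries. ∎
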